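# AN UPPER BOUND THEOREM FOR GAUSSIAN LINEAR SYSTEMS IN HIGH DIMENSIONS, WITH AN APPLICATION TO MURTY'S FUNDAMENTAL PROBLEM

Claude

*Autonomous unpublished manuscript*

Let $A$ be an $m\times n$ matrix of independent standard Gaussian entries, and let $d=n-m$. We ask how many basic feasible solutions the system $Ax=b$, $x\ge0$ can have when $b$ is chosen after $A$ is known. For $d\to\infty$ with $\log n=o(d^{1/3})$, we determine this maximum, with probability tending to one, up to a factor $e^{o(d)}$. To this accuracy it equals the expected number for one right hand side, the sum of the columns of $A$. If also $n/d\to\infty$, it is $((4\pi+o(1))\log(n/d))^{d/2}$, whereas general matrices allow $(\Theta(n/d))^{\lfloor d/2\rfloor}$. In the same range we give an upper bound for Gaussian perturbations of an arbitrary matrix in inequality form. These results bound the work needed to find a feasible basis containing prescribed columns, for all right hand sides and all prescribed sets at once.

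## 1. Introduction

**1.1.** Let $A$ be an $m\times n$ matrix of rank $m\ge1$, let $d=n-m\ge 1$, and consider

$$Ax=b,\qquad x\ge0. \tag{1}$$

Murty [14] asked for an efficient way to find a feasible basis of (1) containing $r$ given independent columns, or to show that none exists. As in [14], we call these columns *special* and such a basis *desired*. He reduced the travelling salesman problem to this question, and it is NP-complete [10, Problem MP4]. Direct enumeration examines up to $\binom{n-r}{d}$ bases.

**1.2.** A desired basis can also be found from a list of the basic feasible solutions, that is, the vertices of (1). Let $\nu(A,b)$ be their number, and put

$$V(A)=\max_{b\in\mathbb R^m}\nu(A,b).$$

By McMullen's upper bound theorem [13], the largest possible value of $V(A)$ is $\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}$, up to a factor polynomial in $n$. We determine $V(A)$ for a typical matrix. The difficulty is that $b$ may depend on $A$, so that it can exploit the exceptional submatrices of $A$.

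**1.3.** Logarithms are natural unless a base is shown. All limits are taken along a sequence with

$$d\to\infty,\qquad n>d,\qquad \log n=o(d^{1/3}). \tag{2}$$

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathbf 1$ for a vector of ones. Define

$$\Psi=\Psi(n,d)=\binom nd\,\max_{t\ge0}\;e^{-dt^2/2}\,\Phi(t)^{n-d}.$$

**1.4. Theorem.** *Assume (2), and let the entries of $A$ be independent standard Gaussians. For every $\varepsilon>0$,*

$$\Pr\big(e^{-\varepsilon d}\,\Psi\le V(A)\le e^{\varepsilon d}\,\Psi\big)\to1 .$$

*Moreover $\mathbb E\,\nu(A,A\mathbf 1)=e^{o(d)}\Psi$. If $n/d\to\infty$, then*

$$\Psi=\big((4\pi+o(1))\log(n/d)\big)^{d/2}.$$

The theorem is informative when $m/d$ stays away from zero. For $m=o(d)$, both $\Psi$ and $V(A)$ are $e^{o(d)}$. The table gives rounded limits of $d$-th roots at three fixed ratios.

| $n/d$ | all bases | largest $V(A)$ | $V(A)$ for Gaussian $A$ |
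|---|---|---|---|
| 2 | 4 | 2.60 | 2.44 |
| 10 | 25.8 | 7.09 | 4.54 |
| 100 | 270 | 23.2 | 6.7 |

**1.5.** Let $G$ be an $n\times d$ matrix whose columns span the kernel of $A$, and let $g_1,\dots,g_n$ be its rows. If $Ac=b$, the substitution $x=c-Gy$ identifies the solutions of (1) with

$$Q(c)=\{y\in\mathbb R^d: g_i\cdot y\le c_i,\ i=1,\dots,n\}.$$

Thus $V(A)$ is the largest number of vertices of $Q(c)$ over $c\in\mathbb R^n$. We also denote it by $V(G)$.

The kernel of a standard Gaussian $A$ and the column space of a standard Gaussian $G$ are both uniformly distributed subspaces. So in proving 1.4 we may take $G$ to be standard Gaussian. The choice $b=A\mathbf 1$ becomes $c=\mathbf 1$. In this form we can also treat perturbed matrices.

**1.6. Theorem.** *Assume (2). Let $G=\bar G+\sigma\Xi$, where $\sigma>0$ may depend on $d$, the matrix $\bar G$ is deterministic with rows of length at most $1$, and $\Xi$ has independent standard Gaussian entries. With probability tending to one,*

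$$V(G)\le\Big[(1+o(1))\sqrt{2\pi}\,\Big(\sigma^{-1}+\sqrt{2\log(n/d)}+6\Big)\Big]^d .$$

*If $\bar G=0$, the term $\sigma^{-1}$ may be omitted.*

**1.7.** The closest earlier results concern the single right hand side $c=\mathbf 1$, which corresponds by polarity to the convex hull of Gaussian points. Böröczky, Lugosi and Reitzner [5] found the expected number of facets of this hull in high dimensions, including the constant $4\pi$. Donoho and Tanner [8] studied its other faces. What is new in 1.4 is that no right hand side, even one adapted to the matrix, exceeds this expectation by an exponential factor, and that some right hand side reaches it to that accuracy with high probability. The perturbation in 1.6 is of the kind introduced by Spielman and Teng [17], but here $c$ is chosen afterwards and is not perturbed.

Bounds valid for all $c$ are known in terms of integer entries or subdeterminants; see Elbassioni, Lotker and Seidel [9] and Bludov et al. [3]. They come from assigning disjoint volumes to the vertices. That method alone is not enough here, because for $n\ge 2d$ a Gaussian matrix has, with high probability, square submatrices that are exponentially close to singular [16]. In Section 4 we thicken these volumes and control their overlap.

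The exact rate for bounded $n/d$ needs a different argument, given in Section 5. It borrows from spin glass theory the idea of counting many nearly orthogonal solutions at once, used by Subag [18] and by Chen, Panchenko and Subag [7]. The main additional step is to find such solutions among vertices that may cluster on many different scales.

## 2. Application to the fundamental problem

**2.1. Theorem.** *Suppose that every $m$ columns of $A$ are independent. Given one feasible basis of (1), all vertices can be listed, and Murty's problem solved, in $n^{O(1)}V(A)$ arithmetic operations and comparisons.*

*Proof.* Let $B$ be the given basis. Replace $b$ by $b+B(\epsilon,\epsilon^2,\dots,\epsilon^m)^T$, where $\epsilon>0$ is small and is handled lexicographically. The new system is feasible and nondegenerate. Its feasible bases correspond to its vertices, so there are at most $V(A)$ of them. They are connected by pivots, and a graph search lists them, as is standard (compare [2]).

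Each vertex $x$ of (1) is the unique minimizer of the sum of the variables that vanish at $x$. An optimal basis for this objective in the perturbed system remains optimal at $\epsilon=0$. Hence the list yields every vertex of (1).

Let $S$ index the special columns. A desired basis contains $S$ and the support of its basic solution. Conversely, if a vertex $x$ satisfies $|S\cup\operatorname{supp}x|\le m$, then any $m$ indices containing this union give a desired basis. It remains to test this inequality at each vertex. ∎

**2.2. Corollary.** *Assume (2), and let $A$ be standard Gaussian. With probability tending to one, for every $b$ and every set of special columns, Murty's problem can be solved by one linear feasibility computation and $e^{o(d)}\Psi$ further arithmetic operations and comparisons. If $n/d\to\infty$, this number is $((4\pi+o(1))\log(n/d))^{d/2}$.*

This follows from 1.4 and 2.1. The same list of vertices settles whether a vertex has a specified objective value. When (1) is bounded, it also gives the minimum of any concave function that can be evaluated.

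**2.3.** For $n/d\to\infty$ the bound in 2.2 is $n^{o(d)}$. No such bound is to be expected for all matrices, by the following variant of the subset sum reduction in [6].

Given $k$ lists of $N\ge3$ distinct integers, take the product of the $k$ polygons whose vertices are the points $(a,a^2)$, with $a$ in one list. Add two inequalities requiring the sum of the $k$ first coordinates to lie within $1/2$ of a target integer. Write the system in its slack variables, and declare the last two slacks special. A desired basis then exists exactly when the target is a sum of one number from each list. Here $d=2k$ and $n=kN+2$. Pătraşcu and Williams [15] showed that an $N^{o(k)}$ algorithm for this summation problem would contradict the exponential time hypothesis.

## 3. Estimates for the random matrix

**3.1.** We write $G_U$ for the submatrix with rows in $U$, and $s(H)=\min_{|u|=1}|Hu|$. Almost surely every $d$ rows of $G$ are independent. For each vertex $y$ of $Q(c)$, choose a set $J(y)$ of $d$ constraints that are tight at $y$. Distinct vertices receive distinct sets.

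Throughout, $d$ is sufficiently large. By Stirling's formula, the volume $v_d$ of the unit ball satisfies

$$v_d\sqrt{d!}=(2\pi)^{d/2}e^{o(d)}. \tag{3}$$

We use two standard facts about a standard Gaussian vector $\xi$. If $f$ is $L$-Lipschitz, then

$$\Pr(f(\xi)>\mathbb Ef(\xi)+t)\le e^{-t^2/(2L^2)}\qquad(t\ge 0). \tag{4}$$

Also $\Pr(|\xi+a|\le t)\le\Pr(|\xi|\le t)$ for every fixed vector $a$, by Anderson's inequality [1].

The maximum defining $\Psi$ is attained at the unique $h>0$ with

$$d\,h\,\Phi(h)=m\,\phi(h). \tag{5}$$

Put $\Lambda=\Phi(h)+\phi(h)/h$.

**3.2. Lemma.**

(i) *$\Phi(t)+\phi(t)/h\le\Lambda$ for all real $t$.*

(ii) *$\Psi\le(\sqrt{2\pi}\,h)^d\Lambda^n\le(n+1)\Psi$.*

(iii) *If (2) holds and $n/d\to\infty$, then $\Psi=((4\pi+o(1))\log(n/d))^{d/2}$.*

(iv) *For standard Gaussian $G$, the number $X$ of vertices of $Q(\mathbf 1)$ satisfies $\Psi/(6n^2)\le\mathbb EX\le2n^2\Psi$. In particular $\Psi\ge1/(2n^2)$.*

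*Proof.* (i) The derivative of the left side is $\phi(t)(1-t/h)$.

(ii) By (5), $\Lambda=n\Phi(h)/m=n\phi(h)/(dh)$. Therefore

$$(\sqrt{2\pi}\,h)^d\Lambda^n=\frac{n^n}{d^dm^m}\,e^{-dh^2/2}\Phi(h)^m .$$

The fraction lies between $\binom nd$ and $(n+1)\binom nd$.

(iii) By (5), $h\to\infty$ and $\phi(h)/h\sim d/n$, so $h^2\sim2\log(n/d)$. The tail estimates

$$\phi(h)(h^{-1}-h^{-3})\le1-\Phi(h)\le\phi(h)/h$$

give $1\le\Lambda^n\le\exp(O(d/h^2))$. Now use (ii).

(iv) This is the classical computation for Gaussian polytopes; see [5]. If $|J|=d$ and $G_Jy=\mathbf 1$, then $1/|y|$ is the distance from the origin to the affine hull of the rows in $J$. The direction of this hull is determined by the differences of these rows, which are independent of their centroid. So $1/|y|$ is distributed as the absolute value of an $N(0,1/d)$ variable. Each other constraint holds at $y$ with probability $\Phi(1/|y|)$. Hence

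$$\mathbb EX=\binom nd\sqrt{2d/\pi}\int_0^\infty e^{-dt^2/2}\Phi(t)^m\,dt .$$

Since $h\le n$ by (5), the integrand on $[h,h+n^{-2}]$ is at least $e^{-3/2}$ times its maximum. This gives the lower bound.

The integral over $[0,n]$ is at most $n$ times the maximum. The rest is at most $e^{-n^2/2}\le2^{-m}$, and $2^{-m}$ is the value of the integrand at $0$. This gives the upper bound. The last assertion follows from $X\ge1$. ∎

**3.3.** For the rest of the paper put

$$j=\lceil d^{2/3}\rceil,\qquad k=2\lceil d^{1/3}\rceil,\qquad q=d-k,\qquad \beta=n^{-6d^{1/3}} .$$

**3.4. Lemma.** *Let the entries of $G$ be independent Gaussians with variance one and arbitrary means. With probability at least $1-2n^{-d}$:*

(i) *$s(G_J)\ge n^{-6d}$ whenever $|J|=d$, and $s(G_U)\ge\beta$ whenever $|U|\ge d+j$;*

(ii) *$\det(G_TG_T^T)^{1/2}\ge n^{-2d/k}\sqrt{q!}$ whenever $|T|=q$.*

*Proof.* (i) Let $H$ consist of $d+i$ rows of $G$, and let $D_l$ be the distance of its $l$-th column from the span of the others. Then

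$$s(H)^{-2}\le\operatorname{tr}(H^TH)^{-1}=\sum_lD_l^{-2}.$$

Given the other columns, $D_l$ is the length of a Gaussian vector in $\mathbb R^{i+1}$ with identity covariance. So $\Pr(D_l\le t)\le t^{i+1}$, and

$$\Pr(s(H)\le t/\sqrt d)\le d\,t^{i+1}.$$

Take first $i=0$, $t=n^{-5d}$, and then $i=j$, $t=n^{-5d^{1/3}}$. In each case there are at most $n^{2d}$ choices of rows. The total probability of failure is at most $2d\,n^{-3d}\le n^{-d}$. Adding rows cannot decrease $s$.

(ii) By Gram–Schmidt, $\det(G_TG_T^T)^{1/2}$ is a product of $q$ distances. Conditionally on the earlier rows, these are lengths of Gaussian vectors with identity covariance in dimensions $p=d,d-1,\dots,k+1$. By Anderson's inequality, the conditional moment of order $-k$ of such a length is at most

$$\mathbb E(\chi_p^2)^{-k/2}=\frac1{(p-2)(p-4)\cdots(p-k)}\le(p-k)^{-k/2}.$$

Hence $\mathbb E\det(G_TG_T^T)^{-k/2}\le(q!)^{-k/2}$. By Markov's inequality, each of the at most $n^d$ sets $T$ fails with probability at most $n^{-2d}$. ∎

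**3.5. Lemma.** *Assume (2), and let $G$ be standard Gaussian. With probability at least $1-n^{-d}$, every set $J$ of size $d$ satisfies*

$$\det(G_J^TG_J+I)^{1/2}\le e^{o(d)}\sqrt{d!}.$$

*Proof.* For a $d\times d$ matrix $H$, let $f(H)=\frac12\log\det(H^TH+\sqrt d\,I)$. It suffices to bound $f(G_J)$. For standard Gaussian $H$, expansion in minors gives

$$\mathbb E\,e^{2f(H)}=\sum_{i=0}^d d^{i/2}\binom di^2(d-i)!\le d!\sum_{i\ge0}\frac{d^{3i/2}}{(i!)^2}\le d!\,e^{2d^{3/4}} .$$

So $\mathbb Ef\le\frac12\log d!+d^{3/4}$.

The gradient of $f$ is $H(H^TH+\sqrt d\,I)^{-1}$. Its singular values are at most $\frac12d^{-1/4}$, so its Frobenius norm is at most $\frac12d^{1/4}$. By (4), $f$ exceeds its mean by more than $d^{3/4}\sqrt{\log n}=o(d)$ with probability at most $n^{-2d}$. Sum over $J$. ∎

## 4. The bound obtained by packing

**4.1.** In this section we prove Theorem 1.6. Divide $G$ by $\sigma$. Then $g_i=\bar g_i+\xi_i$, where the $\xi_i$ are standard Gaussian and $|\bar g_i|\le\rho$. Here $\rho=\sigma^{-1}$, or $\rho=0$ if $\bar G=0$.

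With probability tending to one, the conclusions of 3.4 hold, and

$$|\xi_i|\le2\sqrt d,\qquad \Big|\sum_{i\in T}\xi_i\Big|\le\sqrt{qd}\,\Big(1+\sqrt{2\log(n/d)+4}\Big) \tag{6}$$

for all $i$ and all sets $T$ of size $q$. Indeed, by (4) and $\binom nq\le(en/d)^d$, the probability that (6) fails is at most $ne^{-d/2}+e^{-d}$. Fix such a matrix, and let $c$ be arbitrary.

**4.2.** For each vertex $y$ of $Q(c)$, choose $T\subset J(y)$ of size $q$. Let $\lambda$ be uniform in the simplex $\{\lambda\in\mathbb R^T:\lambda\ge0,\ \sum\lambda_i\le1\}$. Its coordinates have mean $1/(q+1)$, and its covariance matrix is at most $q^{-2}I$. By (6), the mean square distance of $\sum\lambda_i\xi_i$ from its mean is at most $4d/q\le9/2$.

Let $\Delta_y$ be the part of the simplex on which this distance is at most $3$. By Markov's inequality its volume is at least $1/(2\,q!)$. Put $\eta=\beta/(3d^2)$ and

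$$X_y=\Big\{\sum_{i\in T}\lambda_ig_i+d^{-2}\sum_{i\in J(y)}g_i+w\ :\ \lambda\in\Delta_y,\ G_Tw=0,\ |w|\le\eta\Big\}.$$

By (6), every $X_y$ lies in the ball about the origin of radius

$$R=(1+o(1))\big(\rho+\sqrt{2\log(n/d)}+6\big).$$

The vector $w$ ranges over a $k$-dimensional ball orthogonal to the rows in $T$, and this ball has volume at least $(\eta/k)^k$. By 3.4(ii),

$$\operatorname{vol}X_y\ge\frac{n^{-2d/k}\sqrt{q!}}{2\,q!}\Big(\frac\eta k\Big)^k\ge\frac{\exp(-O(d^{2/3}\log n))}{\sqrt{d!}} . \tag{7}$$

**4.3. Lemma.** *No point lies in more than $n^{2j}$ of the sets $X_y$.*

*Proof.* Suppose $X_y$ meets $X_{y'}$, where $y\ne y'$. Then there are vectors

$$x=\sum_{i\in J(y)}\mu_ig_i,\qquad x'=\sum_{i\in J(y')}\mu_i'g_i,$$

with all coefficients at least $d^{-2}$, such that $|x-x'|\le2\eta$.

Let $u=y-y'$ and $U=J(y)\cup J(y')$. Since both vertices are feasible, $g_i\cdot u\ge0$ for $i\in J(y)$, and $g_i\cdot u\le0$ for $i\in J(y')$. Consequently

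$$2\eta|u|\ge(x-x')\cdot u\ge d^{-2}\sum_{i\in U}|g_i\cdot u|\ge d^{-2}s(G_U)|u| .$$

Thus $s(G_U)<\beta$, and 3.4(i) gives $|J(y')\setminus J(y)|<j$. Given $y$, the number of such sets $J(y')$, including $J(y)$ itself, is $\sum_{i<j}\binom di\binom mi\le n^{2j}$. ∎

**4.4.** By 4.3, the volumes of the sets $X_y$ sum to at most $n^{2j}v_dR^d$. By (2), (3) and (7), the number of vertices is therefore at most $e^{o(d)}(\sqrt{2\pi}R)^d$. This proves Theorem 1.6. ∎

With 3.2(iii), it also proves the upper bound of Theorem 1.4 when $n/d\to\infty$.

## 5. The bound when $n/d$ is bounded

**5.1.** In this section $G$ is standard Gaussian, and $n\le\alpha d$ for a fixed $\alpha$. Implied constants may depend on $\alpha$. Call $G$ *regular* if the conclusions of 3.4 and 3.5 hold and $|g_i|\le d$ for every $i$. By those lemmas and (4), this has probability $1-O(n^{-d})$.

Put $\gamma=d^{-1/3}$. Call a finite nonempty set $W$ *round* if, for some $R>0$, it lies in a ball of radius $R$, while no ball of radius $(1-\gamma)R$ contains more than $\gamma|W|$ of its points. All balls are closed.

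We first show that a large set of vertices has a large round subset. We then bound the size of round sets.

**5.2. Lemma.** *Let $G$ be regular, and let $Q(c)$ have $M$ vertices. Then either $M\le e^{o(d)}$, or some round set of vertices has at least $e^{-o(d)}M$ elements. The error terms do not depend on $G$ or $c$.*

*Proof.* We begin with two observations.

(a) The distances from a vertex $y_1$ to the other vertices fall in at most $d^3$ intervals of the form $[2^l,2^{l+1})$, $l\in\mathbb Z$.

To see this, let $x=c-Gy_1$. For another vertex $y$, with $J=J(y)$, we have $G_J(y-y_1)=x_J$. If $a=\max_{i\in J}x_i$, then $a>0$ and

$$a/d\le|y-y_1|\le\sqrt d\,n^{6d}a .$$

There are at most $n$ values of $a$, and each accounts for $O(d\log n)$ intervals.

(b) For a set $W$ of vertices, let $U(W)=\bigcup_{y\in W}J(y)$. Put $\theta=\beta/n^3$. Suppose $y_1\in W_1$ and $y_2\in W_2$ are distinct, and both sets have diameter at most $\theta|y_1-y_2|$. Then $|U(W_1)\cap U(W_2)|<d+j$.

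Indeed, let $U$ be this intersection. Each constraint $i\in U$ is tight somewhere in $W_1$ and somewhere in $W_2$, so $|g_i\cdot(y_1-y_2)|\le2d\theta|y_1-y_2|$. Thus $s(G_U)\le2d\sqrt n\,\theta<\beta$, and 3.4(i) applies.

Now set

$$L=\lceil\gamma^{-1}\log(4/\theta)\rceil,\qquad \kappa=\frac{\gamma^L}{2d^3},\qquad P=\lceil\log_2n\rceil+1 .$$

Then $\log\kappa^{-P}=O(d^{2/3}\log^3d)=o(d)$. Suppose that $\kappa^PM>(2d)^j$, and that no round set of vertices has size at least $\kappa^PM$. It suffices to reach a contradiction.

Define the *excess* of $W$ to be $|U(W)|-d-j$. We claim that every set $W$ of at least $\kappa^{P-1}M$ vertices has a subset of size at least $\kappa|W|$ with at most half its excess.

Among the subsets of $W$ of size $\lceil\kappa|W|\rceil$, let $W_1$ have least diameter, and fix $y_1\in W_1$. By (a), for some $D>0$, at least $|W|/(2d^3)$ points $y\in W$ satisfy $D\le|y-y_1|<2D$. These points lie in a ball of radius $2D$, and they do not form a round set. So a fraction greater than $\gamma$ of them lie in a ball of radius $(1-\gamma)2D$.

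Perform this step $L$ times. Every set encountered has size at least $\kappa|W|\ge\kappa^PM$, so none is round. We obtain a set $W_2$ of size at least $\kappa|W|$, at distance at least $D$ from $y_1$, whose diameter is at most $4D(1-\gamma)^L\le\theta D$. By its choice, $W_1$ also has diameter at most $\theta D$. By (b),

$$|U(W_1)|+|U(W_2)|\le|U(W)|+d+j .$$

So the excesses of $W_1$ and $W_2$ sum to at most the excess of $W$. This proves the claim.

Apply the claim $P$ times, starting from the set of all vertices. We reach a set $W$ of size at least $\kappa^PM$ and excess less than $1$. Then $|U(W)|\le d+j$, so $|W|\le\binom{d+j}{j}\le(2d)^j$. This is the required contradiction. ∎

**5.3. Lemma.** *With probability $1-O(n^{-d})$, for every $c$, every round set of vertices of $Q(c)$ has at most $e^{o(d)}\Psi$ elements.*

*Proof.* Put

$$K=\lceil\log^2d\rceil,\qquad \delta=d^{-3},\qquad \tau=2K\sqrt\gamma=o(1).$$

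Let $\phi_a$ be the $N(0,a^2)$ density. Let $\Omega$ be the set of $K$-tuples of vectors in $\mathbb R^d$ whose Gram matrix has all its eigenvalues in $[1-\tau,1+\tau]$. Writing $[\,\cdot\,]$ for an indicator, define

$$F_c(y)=\sum_{|J|=d}\ \prod_{i\in J}\phi_\delta(g_i\cdot y-c_i)\prod_{i\notin J}[\,g_i\cdot y\le c_i+1/d\,],$$

$$Z(c)=\int_\Omega F_c(y_1)\cdots F_c(y_K)\,dy_1\cdots dy_K .$$

We bound $Z$ from above on a grid of right hand sides. We then show that a large round set makes $Z$ large at some grid point.

*The upper bound for $Z$.* Fix $c$, and let

$$\psi_i(t)=h^{-1}\phi_\delta(t-c_i)+[\,t\le c_i+1/d\,].$$

Expanding the product shows that $F_c(y)\le h^d\prod_i\psi_i(g_i\cdot y)$.

Fix a tuple in $\Omega$. The vectors $(g_i\cdot y_1,\dots,g_i\cdot y_K)$, $i=1,\dots,n$, are independent centred Gaussians whose covariance is the Gram matrix. Their density is at most $((1+\tau)/(1-\tau))^{K/2}$ times the $N(0,(1+\tau)I)$ density. Hence, with $a^2=1+\tau+\delta^2$,

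$$\mathbb E\prod_{l=1}^K\psi_i(g_i\cdot y_l)\le\Big(\frac{1+\tau}{1-\tau}\Big)^{K/2}\left(\frac{\phi_a(c_i)}h+\Phi\Big(\frac{c_i+1/d}{\sqrt{1+\tau}}\Big)\right)^K .$$

Uniformly in $c_i$, the last parenthesis is at most $\phi(c_i)/h+\Phi(c_i)+o(1)(1+1/h)$. By 3.2(i), applied at $t=c_i$ and at $t=0$, this is at most $(1+o(1))\Lambda$. Also $\operatorname{vol}\Omega\le((1+\tau)^{d/2}v_d)^K$. Since $n\le\alpha d$,

$$\mathbb EZ(c)\le\big(e^{o(d)}v_dh^d\Lambda^n\big)^K,$$

uniformly in $c$.

Let $\mathcal C$ be the set of vectors in $[-d,d]^n$ whose coordinates are multiples of $d^{-4}$. Then $\log(n^d|\mathcal C|)=O(d\log d)=o(Kd)$. By Markov's inequality, with probability at least $1-n^{-d}$,

$$Z(c')^{1/K}\le e^{o(d)}v_dh^d\Lambda^n\qquad\text{for all }c'\in\mathcal C. \tag{8}$$

*The lower bound for $Z$.* Let $G$ be regular and satisfy (8). Let $W$ be a round set of vertices of some $Q(c)$. Translations and dilations of $Q(c)$ change only $c$. So we may assume that the ball in the definition of roundness is the unit ball about the origin.

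Then $c_i\ge-d$ for all $i$. Obtain $c'\in\mathcal C$ by rounding each $\min(c_i,d)$ up to a multiple of $d^{-4}$. Every $y\in W$ satisfies $Gy\le c'$. Moreover, for $J=J(y)$, the vector $z=c'_J-G_Jy$ has length at most $\delta$.

Let $B$ be the ball $|w|\le2\delta\sqrt d$. For $w\in B$ we have $|g_i\cdot w|\le1/d$ for all $i$. So the integral over $y+B$ of the term of $F_{c'}$ indexed by $J=J(y)$ equals

$$(2\pi\delta^2)^{-d/2}\int_B\exp\Big(-\frac{|G_Jw-z|^2}{2\delta^2}\Big)dw .$$

Pairing $w$ with $-w$ shows that this is at least

$$e^{-1/2}(2\pi\delta^2)^{-d/2}\int_B\exp\Big(-\frac{|G_Jw|^2+|w|^2}{2\delta^2}\Big)dw\ \ge\ \frac{\frac34e^{-1/2}}{\det(G_J^TG_J+I)^{1/2}}\ \ge\ \frac{e^{-o(d)}}{\sqrt{d!}} . \tag{9}$$

Here we used that a centred Gaussian vector with covariance at most $\delta^2I$ lies in $B$ with probability at least $3/4$, and then Lemma 3.5.

For a unit vector $u$, the cap $\{y:|y|\le1,\ u\cdot y\ge\sqrt{2\gamma}\}$ lies in the ball with centre $\sqrt{2\gamma}\,u$ and radius $\sqrt{1-2\gamma}\le1-\gamma$. It therefore contains at most $\gamma|W|$ points of $W$. So does the ball $|y|\le1-\gamma$. It follows that a fraction at least $1-K^2\gamma\ge1/2$ of the tuples in $W^K$ satisfy

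$$|y_l|>1-\gamma\ \text{ for all }l,\qquad |y_l\cdot y_{l'}|<\sqrt{2\gamma}\ \text{ for all }l\ne l' .$$

For such a tuple, the Gram matrix of any point of $\prod_l(y_l+B)$ differs from $I$ by at most $2\sqrt\gamma$ in each entry. Thus this product lies in $\Omega$. Distinct tuples of vertices select distinct terms in the expansion of $F_{c'}(y_1)\cdots F_{c'}(y_K)$, and all terms are nonnegative. By (9),

$$Z(c')\ge\tfrac12\big(e^{-o(d)}|W|/\sqrt{d!}\big)^K .$$

Comparing with (8), and using (3) and 3.2(ii), we obtain

$$|W|\le e^{o(d)}(\sqrt{2\pi}\,h)^d\Lambda^n\le e^{o(d)}\Psi .\qquad∎$$

**5.4. Corollary.** *If $G$ is standard Gaussian and $n\le\alpha d$, then $V(G)\le e^{o(d)}\Psi$ with probability $1-O(n^{-d})$.*

This follows from 5.2 and 5.3. The first alternative of 5.2 is covered because $\Psi\ge1/(2n^2)$.

## 6. Attainment of the bound

**6.1.** Let $G$ be standard Gaussian. We show that $V(G)\ge e^{-o(d)}\Psi$ with probability tending to one.

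Suppose first that $n/d\to\infty$. We use the $\varepsilon$-net theorem [11], in the form given in [4]. If $n\ge8/p$ points are drawn independently from a distribution on $\mathbb R^d$, then the probability that they miss some halfspace of measure at least $p$ is at most

$$2\Big(\frac{2en}{d+1}\Big)^{d+1}2^{-pn/2}.$$

Fix $0<\varepsilon<1$. Put $t=(1-\varepsilon)\sqrt{2\log(n/d)}$ and $p=1-\Phi(t)$. Eventually $pn\ge d(n/d)^\varepsilon$, so the displayed bound tends to zero. Thus, with probability tending to one, $\operatorname{conv}(g_1,\dots,g_n)$ contains the ball of radius $t$ about the origin.

The facets of this convex hull are almost surely simplices, and they correspond to the vertices of $Q(\mathbf 1)$. Join each facet to the origin. By 3.5, each resulting simplex has volume $|\det G_J|/d!\le e^{o(d)}/\sqrt{d!}$. These simplices cover the ball, so by (3) there are at least $e^{-o(d)}(2\pi t^2)^{d/2}$ of them. Since $\varepsilon$ is arbitrary, 3.2(iii) gives the assertion.

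**6.2.** Suppose now that $n\le\alpha d$. Let $X$ be the number of vertices of $Q(\mathbf 1)$. We know that $\mathbb EX\ge\Psi/(6n^2)$, by 3.2(iv), and that $X\le2^n$ always. By 5.4, $X\le e^{o(d)}\Psi$ outside an event of probability $O(n^{-d})$. That event contributes $o(\Psi/n^2)$ to the expectation. Hence

$$\Pr\big(X\ge\Psi/(12n^2)\big)\ge e^{-o(d)} .$$

Choose a compact set $\mathcal A$ of matrices, of probability $e^{-o(d)}$, on which $X\ge\Psi/(12n^2)$. We may also require that, for each matrix in $\mathcal A$, every $d$ rows are independent and no $d+1$ of the hyperplanes $g_i\cdot y=1$ have a common point.

Let $r(G)$ be the least number of rows of $G$ that must be changed to obtain a matrix in $\mathcal A$. Changing one row of $G$ changes $r(G)$ by at most one. The bounded differences inequality [12] says that such a function of $n$ independent variables deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-2t^2/n}$. Since $\Pr(r(G)=0)\ge e^{-o(d)}$, the lower tail gives $\mathbb E\,r(G)=o(d)$. The upper tail then gives $r(G)=o(d)$ with probability tending to one.

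**6.3.** Let $G'\in\mathcal A$ differ from $G$ in $r=r(G)$ rows, and let $X'$ be the number of vertices of $Q'=\{y:G'y\le\mathbf 1\}$. We claim that

$$X'\le\binom{d+r}{r}V(G). \tag{10}$$

If $r>m$, this follows from $X'\le\binom nd$ and $V(G)\ge1$.

Otherwise, delete the $r$ changed constraints from $Q'$. The resulting polyhedron $Q''$ is pointed and simple. It has at most $V(G)$ vertices, because its vertices survive when the missing rows of $G$ are added with sufficiently large right hand sides.

Consider a vertex of $Q'$ at which exactly $i$ deleted constraints are tight. It is determined by those constraints and by the $i$-dimensional face of $Q''$ defined by its other tight constraints. Every nonempty face of $Q''$ contains a vertex, and each vertex lies in $\binom di$ faces of dimension $i$. So

$$X'\le V(G)\sum_i\binom di\binom ri=V(G)\binom{d+r}r,$$

which is (10). For $r=o(d)$ the binomial coefficient is $e^{o(d)}$. Thus $V(G)\ge e^{-o(d)}\Psi$ with probability tending to one.

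**6.4.** Every sequence satisfying (2) has a subsequence on which $n/d$ is bounded or tends to infinity. In the first case, the two bounds of Theorem 1.4 are given by 5.4 and 6.3. In the second, they are given by 4.4 and 6.1. So every subsequence has a further subsequence along which the probability in Theorem 1.4 tends to one, and therefore it tends to one along the whole sequence. The remaining assertions are 3.2(iii) and 3.2(iv). This proves Theorem 1.4. ∎
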